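\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ctA}{\tilde{\mathcal{A}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\proj}{\mathcal{P}_{\mathcal{W}}}

\title{A Short Convergence Proof for Stochastic Gradient Descent\\ on Incomplete Tensor Linear Systems}
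\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tensor linear system can be solved by stochastic gradient descent even when part of the coefficient tensor is unobserved. Ma, Needell, and Xue~\cite{MNX} gave two convergence theorems for such a method, one for decreasing step sizes and one for a fixed step size. We give a short, self-contained proof of both, based on a single entrywise estimate of the update direction. The first theorem is obtained with smaller constants, and the second with one hypothesis fewer. The argument also removes a co-coercivity step from the original proof, which we show can fail when data is missing.
\end{abstract}

\noindent\textbf{Keywords:} t-product, missing data, stochastic gradient descent, last iterate

\noindent\textbf{MSC Classification:} 65F10, 15A69, 65K10

\section{Introduction}

Videos, sensor recordings, and other multi-way data are naturally stored as tensors, and the \textit{t-product} of Kilmer and Martin~\cite{KM} allows linear systems to be posed directly in that format. When entries of the coefficient tensor are missing, one option is to replace them by zeros and then correct the resulting bias inside an iterative solver.

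Ma and Needell~\cite{MN} developed this approach for stochastic gradient descent (SGD) on matrix systems. Du and Sun~\cite{DS} allowed the right-hand side to be incomplete as well, and Huynh, Ma, and Strand~\cite{HMS} treated entries that go missing in blocks. For tensors, Ma, Needell, and Xue~\cite{MNX} extended earlier work on uniformly missing entries to a general class of missing data models. Their main results are two convergence theorems for an algorithm called mSGDT. The proofs use two second moment computations, a Lipschitz estimate, the construction of a potential function for the update direction, a co-coercivity inequality, and the last-iterate theorem of Shamir and Zhang~\cite{SZ}.

In this paper, we prove both theorems from first principles. The main observation is that the constant $G_\star$, which in~\cite{MNX} bounds the second moment of the update \textit{at the solution}, already bounds it \textit{on the whole domain}. There is therefore no need to compare the update at an iterate with the update at the solution. Our contributions are the following.

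\begin{enumerate}
\item We replace the two moment computations \cite[Lemmas 4 and 5]{MNX} by one entrywise estimate. The fixed step size theorem then follows in a few lines, for every starting point. The co-coercivity inequality, the Lipschitz estimate, and the potential function \cite[Lemmas 2, 6, and 8]{MNX} are not needed, and neither is the hypothesis that the correction tensor is Hermitian.
\item We deduce the decreasing step size theorem, with smaller constants, from the same estimate. The last iterate is handled by a compact form of the known suffix averaging argument, which we give in full.
\item We show by example that the co-coercivity inequality used in~\cite{MNX} can fail for mSGDT, even in expectation. Our proof thus also closes a gap in the original one.
\end{enumerate}

\textbf{Organization.} After fixing notation below, we state the algorithm and the theorems in Section~\ref{sec:sgd} and prove them in Section~\ref{sec:proofs}. Section~\ref{sec:example} contains the example, on which the proofs do not depend. The entrywise estimate is verified in the Appendix.

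\subsection{Background on the t-Product}

\textbf{Notation.} We follow~\cite{MNX}. All tensors are real and of third order. Indices start at zero, and the third index is read modulo $n$. The $i$th row slice of $\cA\in\R^{m\times\ell\times n}$ is $\cA_{i::}\in\R^{1\times\ell\times n}$. We write $\circ$ for the entrywise product, $|\cA|$ for the entrywise absolute value, and $\one$ for the all-ones tensor. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Frobenius inner product and norm.

\begin{definition}[t-product, transpose]
For $\cA\in\R^{m\times\ell\times n}$ and $\cX\in\R^{\ell\times q\times n}$, set
\[
(\cA\ast\cX)_{ijk}:=\sum_{y,v}\cA_{iyv}\,\cX_{y,j,k-v},
\qquad
(\cA^T)_{yik}:=\cA_{i,y,-k}.
\]
A tensor equal to its transpose is called Hermitian.
\end{definition}

This is the block-circulant definition of~\cite{KM} written in coordinates. The product is associative, and multiplication by $\cA^T$ is the adjoint of multiplication by $\cA$. For two row slices $\cU,\cV$, the definition reads
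\begin{equation}\label{eq:gram}
(\cU^T\ast\cV)_{xyv}=\sum_u\cU_{0xu}\,\cV_{0,y,u+v}.
\end{equation}
Cauchy--Schwarz gives $(\cA\ast\cX)_{ijk}^2\le\|\cA_{i::}\|^2\sum_{y,v}\cX_{yjv}^2$, and summing over $i,j,k$ yields
\begin{equation}\label{eq:submult}
\|\cA\ast\cX\|\le\sqrt n\,\|\cA\|\,\|\cX\|.
\end{equation}

\subsection{Incomplete Tensor Linear Systems}

Let $\cA\ast\cX_\star=\cB$, and let $\cW$ be a closed, bounded, convex set containing $\cX_\star$. We observe $\cB$ and $\ctA=\cD\circ\cA$, where the \textit{mask} $\cD$ is a random tensor of zeros and ones. The aim is to minimize
\[
F(\cX):=\frac1{2m}\|\cA\ast\cX-\cB\|^2=\frac1{2m}\sum_{i=0}^{m-1}\|\cA_{i::}\ast(\cX-\cX_\star)\|^2
\]
over $\cW$. The function $F$ is convex, with $F(\cX_\star)=0$ and $\nabla F(\cX_\star)=0$.

The theorems allow general masks, but three models are singled out in~\cite{MNX}. In each of them, every row slice is partitioned into groups, and each group is observed independently with probability $p\in(0,1)$.
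\begin{enumerate}
\item (Uniform missing model) The groups are the single entries.
\item (Column block missing model) For a fixed divisor $b$ of $\ell$, a group consists of the entries $\cA_{ixu}$ with a common value of $\lfloor x/b\rfloor$.
\item (Frontal slice missing model) A group consists of the entries $\cA_{ixu}$ with a common value of $u$.
\end{enumerate}

\section{Stochastic Gradient Descent with Missing Tensor Data}\label{sec:sgd}

Starting from any $\cX^0\in\R^{\ell\times q\times n}$, the algorithm mSGDT of~\cite{MNX} draws a uniformly random row index $i$ at each iteration and sets
\begin{align}
\cX^{t+1}&=\proj\big(\cX^t-\alpha_t\,g(\cX^t)\big),\label{eq:update}\\
g(\cX)&:=\frac1{p^2}\,\ctA_{i::}^T\ast(\ctA_{i::}\ast\cX-p\,\cB_{i::})
-\frac{1-p}{p^2}\big(\cC\circ(\ctA_{i::}^T\ast\ctA_{i::})\big)\ast\cX.\label{eq:g}
\end{align}
Here $\proj$ is the projection onto $\cW$, and $\cC\in\R^{\ell\times\ell\times n}$ is a fixed correction tensor. We write $\E_\cD$ for the expectation over the mask.

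\begin{assumption}\label{as:row}
Each iteration uses fresh randomness: conditionally on the past, $i$ is uniform, and given $i$, the slice $\cD_{i::}$ has the distribution prescribed by the model.
\end{assumption}

\begin{assumption}\label{as:model}
We have $\E_\cD[\ctA]=p\cA$. Moreover, $\cC$ has entries in $\{0,1\}$, and for every $i$,
\begin{align}
\E_\cD\big[\cC\circ(\ctA_{i::}^T\ast\ctA_{i::})\big]&=p\,\cC\circ(\cA_{i::}^T\ast\cA_{i::}),\label{eq:c1}\\
\E_\cD\big[(\one-\cC)\circ(\ctA_{i::}^T\ast\ctA_{i::})\big]&=p^2(\one-\cC)\circ(\cA_{i::}^T\ast\cA_{i::}).\label{eq:c2}
\end{align}
\end{assumption}

Assumption~\ref{as:model} collects the hypotheses of~\cite{MNX} on the model and on $\cC$, without the Hermitian condition. Assumption~\ref{as:row} is the form in which the sampling hypothesis of~\cite{MNX} enters the proofs there.\footnote{That hypothesis asks that the mask be redrawn at each iteration, or that no row be drawn twice. The first case is Assumption~\ref{as:row}. For the second, a run with a fixed mask having independent row slices can be coupled to a run with redrawn masks so that the two agree until a row repeats. Our bounds then hold for the error multiplied by the indicator that no row has repeated. Forcing distinct rows by sampling without replacement makes $g$ conditionally biased in general, and neither the argument of~\cite{MNX} nor ours covers that variant.}

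Let $K$ be an upper bound on the diameter of $\cW$, and define
\[
R:=\max_{\cX\in\cW}\|\cX\|,\qquad
M:=\frac{n^2}{p^3m}\sum_{i=0}^{m-1}\|\cA_{i::}\|^4,\qquad
G_\star:=4MR^2,\qquad
L_g:=\frac n{p^2}\max_i\|\cA_{i::}\|^2.
\]
The constants $K$, $R$, $G_\star$, and $L_g$ are those of~\cite{MNX}.

\begin{theorem}\label{thm:varying}
Under Assumptions~\ref{as:row} and~\ref{as:model}, let $\alpha_t=C/\sqrt t$ for $t\ge1$, where $C>0$, and let $\alpha_0$ be arbitrary. Then, for all $t\ge1$,
\[
\E[F(\cX^t)-F(\cX_\star)]\le\frac{K^2}{2C\sqrt t}+CG_\star\,\frac{3/2+\log t}{\sqrt t}.
\]
\end{theorem}

This implies \cite[Theorem 1]{MNX}, whose bound is $(K^2/C+CG)(2+\log t)/\sqrt t$ with
\[
G=G_\star+\frac{4n^{3/2}R}{p^2m}\sum_{i=0}^{m-1}\|\cA_{i::}\|^3\|\cB_{i::}\|
+\frac{2n}{p^2m}\sum_{i=0}^{m-1}\|\cA_{i::}\|^2\|\cB_{i::}\|^2\ \ge\ G_\star.
\]

\begin{theorem}\label{thm:fixed}
Under Assumptions~\ref{as:row} and~\ref{as:model}, let $F$ be $\mu$-strongly convex with $\mu>0$, and use a fixed step size $0<\alpha<1/L_g$. Put $r:=1-2\alpha\mu(1-\alpha L_g)$. Then, for all $t\ge1$,
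\[
\E\|\cX^t-\cX_\star\|^2\le r^t\|\cX^0-\cX_\star\|^2+\frac{\alpha G_\star}{\mu(1-\alpha L_g)}.
\]
\end{theorem}

This is \cite[Theorem 2]{MNX}, except that $\cC$ need not be Hermitian. We also recover \cite[Corollary 3]{MNX}.

\begin{corollary}\label{cor:models}
Under Assumption~\ref{as:row}, both theorems apply to the uniform, column block, and frontal slice missing models, with $\cC$ as in Proposition~\ref{prop:models}.
\end{corollary}

\section{Proofs of Convergence}\label{sec:proofs}

Everything we need about $g$ is in the next lemma, whose short proof is in the Appendix. Its closest predecessor is the matrix estimate \cite[Lemma III.1]{HMS}. As in that estimate and in \cite[Lemma 6]{MNX}, we use the fact that the correction term only shrinks entries.

\begin{lemma}\label{lem:moments}
Under Assumption~\ref{as:model}, for a uniform row index and every fixed $\cX$, we have $\E[g(\cX)]=\nabla F(\cX)$ and
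\[
\E\|g(\cX)\|^2\le M\Big(\|\cX_\star\|+\min\big\{\|\cX\|,\ \|\cX-\cX_\star\|\big\}\Big)^2.
\]
In particular, $\E\|g(\cX)\|^2\le G_\star$ for all $\cX\in\cW$.
\end{lemma}

Let $\cZ\in\cW$ depend only on the draws made before iteration $j$. Projecting onto $\cW$ does not increase the distance to $\cZ$. Expanding the square in~\eqref{eq:update} and conditioning on the past therefore gives
\begin{equation}\label{eq:step}
\E\|\cX^{j+1}-\cZ\|^2\le\E\|\cX^j-\cZ\|^2-2\alpha_j\,\E\langle\nabla F(\cX^j),\cX^j-\cZ\rangle+\alpha_j^2\,\E\|g(\cX^j)\|^2.
\end{equation}
For $j\ge1$ we have $\cX^j\in\cW$, so the last term is at most $\alpha_j^2G_\star$.

For Theorem~\ref{thm:varying}, we use the suffix averaging idea of Zhang~\cite{Zhang} and Shamir and Zhang~\cite{SZ}; see also~\cite{Orabona}. We weight the averages by the step sizes, as do Defazio et al.~\cite{DCMM}. Bounds of the type~\eqref{eq:last} below are known, and can also be reached through a moving comparison point~\cite{ZG,LZ} or a Moreau envelope~\cite{GS,CR}. We claim no novelty for this part beyond its bookkeeping: subtracting the noise term before averaging avoids both double sums and auxiliary points.

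\begin{proof}[Proof of Theorem~\ref{thm:varying}]
Fix $t$. For $1\le s\le t$, put
\[
f_s:=\E F(\cX^s)-\frac{\alpha_sG_\star}2,\qquad
\tau_s:=\sum_{j=s}^t\alpha_j,\qquad
S_s:=\frac1{\tau_s}\sum_{j=s}^t\alpha_jf_j.
\]
Let $\cZ$ be $\cX_\star$ or $\cX^s$. By convexity, $\langle\nabla F(\cX^j),\cX^j-\cZ\rangle\ge F(\cX^j)-F(\cZ)$, so summing~\eqref{eq:step} over $j=s,\dots,t$ gives
\[
S_s\le\E F(\cZ)+\frac{\E\|\cX^s-\cZ\|^2}{2\tau_s}.
\]
The choice $\cZ=\cX_\star$ shows that $S_1\le K^2/(2\tau_1)$, and the choice $\cZ=\cX^s$ shows that $S_s-f_s\le\alpha_sG_\star/2$. For $s<t$ we have $\tau_sS_s=\alpha_sf_s+\tau_{s+1}S_{s+1}$, and hence
\[
S_{s+1}-S_s=\frac{\alpha_s}{\tau_{s+1}}(S_s-f_s)\le\frac{\alpha_s^2G_\star}{2\tau_{s+1}}.
\]
Adding these increments to $S_1$ and using $S_t=f_t$, we obtain
\begin{equation}\label{eq:last}
\E F(\cX^t)\le\frac{K^2}{2\tau_1}+\frac{G_\star}2\Big(\alpha_t+\sum_{s=1}^{t-1}\frac{\alpha_s^2}{\tau_{s+1}}\Big).
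\end{equation}
Finally, $\tau_1\ge C\sqrt t$, $\tau_{s+1}\ge(t-s)\alpha_t$, and $\alpha_s^2=\alpha_t^2\,t/s$. The sum in~\eqref{eq:last} is thus at most
$\alpha_t\sum_{s=1}^{t-1}\big(\frac1s+\frac1{t-s}\big)\le2\alpha_t(1+\log t)$, and the theorem follows.
\end{proof}

Because $G_\star$ bounds the second moment throughout $\cW$, Theorem~\ref{thm:fixed} reduces to the classical recursion for SGD with bounded second moments; see, e.g.,~\cite{NJLS}. Only the first step needs attention, since $\cX^0$ may lie outside $\cW$.

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Write $e_t:=\E\|\cX^t-\cX_\star\|^2$ and $h:=2\alpha^2G_\star/(1-r)$. The claim is that $e_t\le r^te_0+h$. For every $\cY$, strong convexity and~\eqref{eq:submult} give $\mu\|\cY\|^2\le\frac1m\|\cA\ast\cY\|^2\le L_g\|\cY\|^2$. Hence $0<1-r\le2\alpha L_g(1-\alpha L_g)\le\frac12$, so that
\[
r\ge\tfrac12\qquad\text{and}\qquad h\ge4\alpha^2G_\star.
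\]
Take $\cZ=\cX_\star$ in~\eqref{eq:step}. Since $\langle\nabla F(\cX),\cX-\cX_\star\rangle\ge\mu\|\cX-\cX_\star\|^2$ and $1-2\alpha\mu\le r$, we get
\begin{equation}\label{eq:rec}
e_{t+1}\le re_t+\alpha^2\,\E\|g(\cX^t)\|^2.
\end{equation}
For $t\ge1$, the last term is at most $\alpha^2G_\star\le(1-r)h$, and so $e_{t+1}-h\le r(e_t-h)$. It remains to show that $e_1\le re_0+h$.

If $\|\cX^0-\cX_\star\|\le3R$, this follows from~\eqref{eq:rec}, because Lemma~\ref{lem:moments} gives $\E\|g(\cX^0)\|^2\le16MR^2=4G_\star$. Otherwise $e_0>9R^2$, and since $\cX^1,\cX_\star\in\cW$, we have $e_1\le4R^2\le e_0/2\le re_0$.
\end{proof}

Corollary~\ref{cor:models} is a consequence of the following proposition. The correction tensors are those of \cite[Proposition 1]{MNX}, and one argument verifies all three.

\begin{proposition}\label{prop:models}
Assumption~\ref{as:model} holds for each of the three models when $\cC_{xyv}$ is the indicator of the following condition.
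\begin{enumerate}
\item (Uniform missing model) $x=y$ and $v=0$.
\item (Column block missing model) $\lfloor x/b\rfloor=\lfloor y/b\rfloor$.
\item (Frontal slice missing model) $v=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Every entry is observed with probability $p$, so $\E_\cD[\ctA]=p\cA$. For every $u$, the listed condition says exactly that positions $(i,x,u)$ and $(i,y,u+v)$ lie in the same group. Thus $\E_\cD[\cD_{ixu}\cD_{i,y,u+v}]$ equals $p$ if $\cC_{xyv}=1$, and $p^2$ otherwise. Taking expectations in~\eqref{eq:gram} with $\cU=\cV=\ctA_{i::}$ gives~\eqref{eq:c1} and~\eqref{eq:c2}.
\end{proof}

\section{An Example}\label{sec:example}

Step (c) in the proof of \cite[Theorem 2]{MNX} uses the co-coercivity inequality
\begin{equation}\label{eq:coco}
\E\|g(\cX)-g(\cX_\star)\|^2\le L_g\,\langle\cX-\cX_\star,\nabla F(\cX)\rangle,
\end{equation}
on the grounds that $g$ is an $L_g$-Lipschitz gradient. That deduction requires the potential of $g$ to be convex, and the correction term can destroy convexity.

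To see this, take $n=q=1$ and the uniform missing model with $p=1/2$. Let $\cW$ be the disk of radius $2$ about the origin, and for $0<\varepsilon<1/4$ let
\[
\cA=\begin{pmatrix}1&1\\ \varepsilon&-\varepsilon\end{pmatrix},\qquad
\cX_\star=0,\qquad \cB=0,\qquad
\cX^0=w:=\begin{pmatrix}1\\-1\end{pmatrix}.
\]
Then $\mu=\varepsilon^2$, $L_g=8$, $\nabla F(w)=\varepsilon^2w$, and $g(\cX_\star)=0$. The four masks of the top row give $g(w)=(-2,2)^T$, $(2,0)^T$, $(0,-2)^T$, and $0$, and each of these outcomes has probability $1/8$. Hence $\E\|g(w)\|^2\ge2=\|w\|^2$. The right side of~\eqref{eq:coco} is only $8\varepsilon^2\|w\|^2$, so~\eqref{eq:coco} fails.

The example also settles the meaning of $R$ in Theorem~\ref{thm:fixed}. In \cite[Theorem 1 and Corollary 3]{MNX}, as here, $R$ is the largest norm on $\cW$, whereas \cite[Lemma 5]{MNX} asks only that $R\ge\|\cX_\star\|$. The theorem would be false with $R=\|\cX_\star\|$, which in this example makes $G_\star=0$. Indeed, $\|g(w)\|\le2\|w\|$ for every row and mask, so for $0<\alpha<1/8$ the first projection is inactive, and
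\[
\E\|\cX^1\|^2\ge(1-2\alpha\varepsilon^2+\alpha^2)\|w\|^2
>(1-2\alpha\varepsilon^2+16\alpha^2\varepsilon^2)\|w\|^2=r\|\cX^0\|^2.
\]

\section{Conclusion}

Both convergence theorems for mSGDT follow from the one-step inequality~\eqref{eq:step} and the moment bound of Lemma~\ref{lem:moments}. The missing data model is used only to make the update unbiased and to compute $\E_\cD\|\ctA_{i::}\|^2$. Individual updates need not be gradients of convex functions, or gradients at all.

By Section~\ref{sec:example}, the fixed step size bound does not survive replacing $R$ by $\|\cX_\star\|$. For matrices, Du and Sun~\cite[Theorem 3]{DS} avoid both a bounded domain and co-coercivity, at the price of a step size restriction that depends on the smallest singular value. It would be interesting to find the exact range of stable step sizes for mSGDT without projection.

\begin{thebibliography}{99}

\bibitem{MNX} A.~Ma, D.~Needell, and A.~Xue. Stochastic gradient descent for incomplete tensor linear systems. arXiv:2510.07630, 2025.

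\bibitem{KM} M.~E. Kilmer and C.~D. Martin. Factorization strategies for third-order tensors. \textit{Linear Algebra Appl.}, 435(3):641--658, 2011.

\bibitem{MN} A.~Ma and D.~Needell. Stochastic gradient descent for linear systems with missing data. \textit{Numer. Math. Theory Methods Appl.}, 12(1):1--20, 2019.

\bibitem{DS} K.~Du and X.-H. Sun. Stochastic gradient descent for linear least squares problems with partially observed data. arXiv:2007.04617, 2020.

\bibitem{HMS} C.~Huynh, A.~Ma, and M.~Strand. Block-missing data in linear systems: An unbiased stochastic gradient descent approach. arXiv:2310.10147, 2023.

\bibitem{SZ} O.~Shamir and T.~Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In \textit{Proc. ICML}, 2013.

\bibitem{Zhang} T.~Zhang. Solving large scale linear prediction problems using stochastic gradient descent algorithms. In \textit{Proc. ICML}, 2004.

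\bibitem{Orabona} F.~Orabona. Last iterate of SGD converges (even in unbounded domains). Blog post, \texttt{parameterfree.com}, August 2020.

\bibitem{DCMM} A.~Defazio, A.~Cutkosky, H.~Mehta, and K.~Mishchenko. Optimal linear decay learning rate schedules and further refinements. arXiv:2310.07831, 2023.

\bibitem{ZG} M.~Zamani and F.~Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.

\bibitem{LZ} Z.~Liu and Z.~Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. arXiv:2312.08531, 2023.

\bibitem{GS} B.~Grimmer and Q.~Shen. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048, 2026.

\bibitem{CR} L.~Condat and P.~Richt\'arik. Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428, 2026.

\bibitem{NJLS} A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro. Robust stochastic approximation approach to stochastic programming. \textit{SIAM J. Optim.}, 19(4):1574--1609, 2009.

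\end{thebibliography}

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Substituting $\cB_{i::}=\cA_{i::}\ast\cX_\star$ into~\eqref{eq:g} gives
\begin{equation}\label{eq:gH}
p^2g(\cX)=\cH\ast\cX-p\,(\ctA_{i::}^T\ast\cA_{i::})\ast\cX_\star,
\qquad
\cH:=(\one-\cC+p\,\cC)\circ(\ctA_{i::}^T\ast\ctA_{i::}).
\end{equation}
By~\eqref{eq:c1} and~\eqref{eq:c2}, $\E_\cD[\cH]=p^2\cA_{i::}^T\ast\cA_{i::}$. Together with $\E_\cD[\ctA]=p\cA$, this gives $\E_\cD[g(\cX)]=\cA_{i::}^T\ast\cA_{i::}\ast(\cX-\cX_\star)$, whose average over $i$ is $\nabla F(\cX)$.

For the second moment, use~\eqref{eq:gram} to write out one entry of~\eqref{eq:gH}:
\[
p^2g(\cX)_{xjk}=\sum_{y,u,v}\ctA_{ixu}\,\cA_{i,y,u+v}\,\big(\theta_{xyuv}\,\cX-p\,\cX_\star\big)_{y,j,k-v},
\]
where $\theta_{xyuv}:=(1-\cC_{xyv}+p\,\cC_{xyv})\,\cD_{i,y,u+v}\in[0,1]$. Let $\cY$ be either $\cX$ or $\cX-\cX_\star$. For any $\theta\in[0,1]$, the tensor
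\[
\theta\cX-p\cX_\star=\theta(\cX-\cX_\star)+(\theta-p)\cX_\star
\]
is bounded entrywise in absolute value by $|\cY|+|\cX_\star|$, for both choices of $\cY$. Therefore, entrywise,
\[
p^2|g(\cX)|\le|\ctA_{i::}|^T\ast|\cA_{i::}|\ast\big(|\cY|+|\cX_\star|\big).
\]
Applying~\eqref{eq:submult} twice, we obtain
\[
\|g(\cX)\|^2\le\frac{n^2}{p^4}\,\|\ctA_{i::}\|^2\,\|\cA_{i::}\|^2\,\big(\|\cY\|+\|\cX_\star\|\big)^2.
\]
Since $\E_\cD\|\ctA_{i::}\|^2=\E_\cD\langle\ctA_{i::},\cA_{i::}\rangle=p\|\cA_{i::}\|^2$, averaging over the mask and over $i$ gives $\E\|g(\cX)\|^2\le M(\|\cY\|+\|\cX_\star\|)^2$. For $\cX\in\cW$ and $\cY=\cX$, this is at most $4MR^2=G_\star$.
\end{proof}

\end{document}
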